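# Dimension-Free Estimation of Probability Flow Distance via a Shared-Noise Poincaré Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability flow distance ($\mathtt{PFD}$) compares two distributions by feeding the same Gaussian noise to their probability flow ODEs. However, its existing guarantee needs order $\gamma^{-4}$ noise samples for accuracy $\gamma$, and it rests on a uniform bound on the difference between the two noise-to-data mappings. In this work, we replace that bound by a Poincaré inequality for the joint law of the two outputs. The inequality holds whenever each distribution satisfies a Poincaré inequality and a one-sided Lipschitz condition on its scores. We obtain (1) a dimension-free $\gamma^{-2}$ guarantee for every Lipschitz descriptor, with no closeness assumption, (2) a bound of $O(\gamma^{-2})$ samples for all log-concave pairs with covariance at most the identity, and (3) lower bounds that match in both accuracy and confidence.

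## 1 Introduction

A diffusion model defines a deterministic mapping from noise to data through the probability flow ODE (PF-ODE) [SSK+21]. Zhang et al. [ZHC+25] introduced $\mathtt{PFD}$, the $L^2$ distance between two such mappings, to study generalization in diffusion distillation. It is estimated by running both ODEs from $M$ shared noise samples. For scores that are Lipschitz and uniformly close, their Theorem 2 states that the error is at most $\gamma$ with probability $1-\eta$ once
$$
M\ge \frac{\kappa^4}{2\gamma^4}\log\frac2\eta. \tag{1}
$$
Here $\kappa$ is a uniform bound on the difference between the mappings, obtained from Grönwall's inequality.

However, a uniform bound is a severe requirement. None exists for two Gaussians with different variances, and we show that the assumptions of [ZHC+25] do not always provide one. An alternative is to combine Gaussian concentration with Lipschitz estimates for each mapping [KM12, MS23, FMS24, BP25]. This excludes distributions with exponential tails, and for general convex bodies the known estimates grow with the dimension.

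On the other hand, concentration of each distribution separately is not enough for an arbitrary coupling. If $X$ is standard Gaussian in $\mathbb R^d$ and $Y=\pm X$ with an independent fair sign, then $|X-Y|$ has variance of order $d$. Thus even the recent proof of the Kannan–Lovász–Simonovits (KLS) conjecture [BKL26] does not by itself settle the log-concave case. One has to analyze the particular coupling that the PF-ODE produces.

**Our Contribution.** We show that this coupling inherits the concentration of its marginals.

- **A Poincaré inequality for shared noise.** Under a one-sided Lipschitz condition on the scores, the Poincaré constant of the output pair is bounded by those of the two distributions, up to a dimension-free factor (Theorem 1). Neither mapping needs to be Lipschitz.
- **Dimension-free estimation.** The rate $\gamma^{-4}$ improves to $\gamma^{-2}$, uniform closeness is not needed, and every Lipschitz descriptor is allowed (Theorem 2). For log-concave distributions, only the largest covariance eigenvalue enters (Corollary 1). The improved rate also holds whenever the uniform bound behind (1) does (Proposition 1).
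- **Matching lower bounds.** For log-concave distributions, the guarantee for the standard estimator is sharp up to a universal constant. A median of such estimators is optimal among all estimators that use independent noise samples (Theorem 3).

## 2 Probability Flow Distance and Its Estimation

We recall the noise-to-data mapping in Section 2.1 and state the Poincaré inequality in Section 2.2. Section 2.3 gives the estimation guarantees, and Section 2.4 compares them with earlier ones. Throughout, $C,c>0$ are universal constants, $|\cdot|$ is the Euclidean or Hilbert–Schmidt norm, and $\mathcal N=\mathcal N(0,I_d)$.

### 2.1 The Noise-to-Data Mapping

For a distribution $p$ on $\mathbb R^d$, let $p_t=p*\mathcal N(0,t^2I)$. With the noise schedule used in [ZHC+25], the PF-ODE is
$$
\mathrm dx_t=-t\,\nabla\log p_t(x_t)\,\mathrm dt. \tag{2}
$$
Start it from $x_T=Tz$, solve it down to time $0$, and let $T\to\infty$. We denote the limit by $\Phi_p(z)$. This is the Kim–Milman map [KM12], and $\Phi_p(Z)\sim p$ for $Z\sim\mathcal N$. Lemma 1 justifies the limits in our setting.

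### 2.2 PFD and the Shared-Noise Coupling

**Definition 1** ([ZHC+25]). For a descriptor $\Psi$ from $\mathbb R^d$ to a Euclidean space, set
$$
\mathtt{PFD}(p,q)=\Big(\mathbb E\,|\Psi(\Phi_p(Z))-\Psi(\Phi_q(Z))|^2\Big)^{1/2}.
$$

We call the law of $(\Phi_p(Z),\Phi_q(Z))$ the *shared-noise coupling*. Our assumption concerns each distribution separately.

**Assumption 1.** The distribution $p$ satisfies the following, with parameters $K\ge0$ and $\sigma>0$.

(i) (One-sided Lipschitz scores) There is a locally bounded measurable $\ell:(0,\infty)\to[0,\infty)$ such that
$$
\nabla^2\log p_t(x)\preceq \ell(t)I\quad\text{for all }x\text{ and }t>0,\qquad \int_0^\infty t\,\ell(t)\,\mathrm dt\le K.
$$

(ii) (Poincaré inequality) $\operatorname{Var}_p f\le\sigma^2\,\mathbb E_p|\nabla f|^2$ for every $C^1$ function $f$ with bounded gradient.

The distribution need not have a density or bounded support. Every log-concave distribution satisfies (i) with $K=0$, because convolution preserves log-concavity. The assumption also allows multimodal distributions, including Gaussian location mixtures with bounded means (Example 2).

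**Theorem 1.** *Let $p$ and $q$ satisfy Assumption 1, and let $\pi$ be their shared-noise coupling. For every $C^1$ function $f:\mathbb R^{2d}\to\mathbb R$ with bounded gradient,*
$$
\operatorname{Var}_\pi f\le C\sigma^2e^{2K}\,\mathbb E_\pi|\nabla f|^2.
$$

All proofs are in Appendix B. The Poincaré constant of a coupling is at least that of either marginal, so Theorem 1 is sharp up to $C$ for every log-concave pair.

Intuitively, the Jacobian of $\Phi_p$ can be large, but a smooth vector field cannot follow its strongly expanding directions. We prove that multiplication by the Jacobian is bounded from the Sobolev space $H^1(\mathcal N)$ to $L^2(\mathcal N)$, uniformly over small stopping times (Lemma 4). Since $H^1(\mathcal N)$ does not depend on the target, one vector field serves for both $p$ and $q$.

### 2.3 Empirical Estimation of PFD

Given independent $Z_1,\dots,Z_M\sim\mathcal N$, the estimator is
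$$
\widehat{\mathtt{PFD}}(p,q)=\Big(\frac1M\sum_{i=1}^M|\Psi(\Phi_p(Z_i))-\Psi(\Phi_q(Z_i))|^2\Big)^{1/2}.
$$

**Theorem 2.** *Let $p$ and $q$ satisfy Assumption 1, let $\Psi$ be $\lambda$-Lipschitz with $\lambda>0$, and put $\tau=\lambda\sigma e^K$. Let $\gamma>0$ and $\eta\in(0,1)$.*

*(a) For every $M\ge1$, we have $\mathbb E\,(\widehat{\mathtt{PFD}}-\mathtt{PFD})^2\le C\tau^2/M$.*

*(b) With probability at least $1-\eta$,*
$$
\big|\widehat{\mathtt{PFD}}(p,q)-\mathtt{PFD}(p,q)\big|\le\gamma\qquad\text{provided that}\qquad M\ge \frac{C\tau^2}{\gamma^2}\log^2\frac2\eta .
$$

*(c) A median of $\lceil 8\log(1/\eta)\rceil$ independent copies of $\widehat{\mathtt{PFD}}$, each using $\lceil C\tau^2/\gamma^2\rceil$ samples, has error at most $\gamma$ with probability at least $1-\eta$.*

The KLS theorem [BKL26, Theorem 1.1] states that every log-concave $p$ satisfies Assumption 1(ii) with $\sigma^2\le C\|\operatorname{Cov}(p)\|_{\mathrm{op}}$. If $p$ has no density, we apply it in the affine hull of the support. Since $K=0$, we obtain the following.

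**Corollary 1.** *For all log-concave $p,q$ with covariances at most $s^2I$, in every dimension, Theorem 2 holds with $\tau=\lambda s$.*

For isotropic log-concave distributions and the identity descriptor, a *single* noise sample therefore determines $\mathtt{PFD}$ with root mean square error $O(1)$, although $\mathtt{PFD}$ can be of order $\sqrt d$. The special case $q=\delta_0$, $M=1$ of Corollary 1 is the thin-shell theorem [KL25]. Theorems 1–3 themselves do not use the KLS theorem.

**Theorem 3.** *Let $\Psi$ be the identity, $d\ge1$, $0<\gamma\le c\sigma$ and $0<\eta\le1/16$. There are log-concave $p,q$ on $\mathbb R^d$, satisfying Assumption 1 with $K=0$ and this $\sigma$, with the following properties.*

*(a) If $\widehat{\mathtt{PFD}}(p,q)$ has error at most $\gamma$ with probability at least $1-\eta$, then $M\ge c\sigma^2\gamma^{-2}\log^2(2/\eta)$.*

*(b) Suppose an estimator observes only $M$ independent standard Gaussian noise samples and the two outputs for each. If it has this accuracy and confidence on both pairs $(p,p)$ and $(p,q)$, then $M\ge c\sigma^2\gamma^{-2}\log(2/\eta)$.*

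### 2.4 Advantages over Existing Guarantees

**Table 1. Sample bounds** for the identity descriptor and fixed confidence, up to universal constants.

| Guarantee | Requirement | Samples | Covers all log-concave pairs |
|---|---|---|---|
| [ZHC+25, Theorem 2] | Mappings differ by at most $\kappa$ | $\kappa^4\gamma^{-4}$ | No |
| Lipschitz transport and Gaussian concentration | Both mappings are $L_*$-Lipschitz | $L_*^2\gamma^{-2}$ | No |
| Proposition 1 | Mappings differ by at most $\kappa$ | $\kappa^2\gamma^{-2}$ | No |
| **Theorem 2** | Assumption 1 | $\sigma^2e^{2K}\gamma^{-2}$ | **Yes, with $K=0$** |

**Comparison with the original guarantee.** The assumptions of [ZHC+25] do not imply Assumption 1. However, some control of the tails has to be added to them. Example 1 satisfies those assumptions and violates (1) for every finite $\kappa$, in the limit $T\to\infty$ considered there. Whenever the uniform bound used to prove (1) does hold, a classical argument improves the rate.

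**Proposition 1.** *If $|\Psi(\Phi_p(Z))-\Psi(\Phi_q(Z))|\le\kappa$ almost surely, then $M\ge\kappa^2\gamma^{-2}\log(2/\eta)$ samples give error at most $\gamma$ with probability at least $1-\eta$.*

**Comparison with Lipschitz transport.** For the uniform distribution on a general isotropic convex body, the Lipschitz estimate of [MS23] is of the order of the diameter, which is at least $\sqrt d$. The resulting sample bound is at least of order $d/\gamma^2$, whereas Corollary 1 gives $C/\gamma^2$. A distribution with exponential tails is not a Lipschitz image of a Gaussian at all.

## 3 Discussion & Conclusion

**Estimation does not require Lipschitz mappings.** For log-concave distributions, the number of independent noise samples needed to estimate $\mathtt{PFD}$ is now determined up to a universal constant. Theorem 1 also controls every other Lipschitz statistic of the paired outputs.

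**Scope.** We do not claim that the dependence on $K$ is optimal, and both $K$ and $\sigma$ can be large for well-separated mixtures. Empirical distributions with more than one atom violate Assumption 1(ii). Proposition 1 covers them when the outputs or the descriptor are bounded. Errors from score estimation and numerical integration are not included.

## References

[BGL14] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

[BGMZ18] J.-B. Bardet, N. Gozlan, F. Malrieu, P.-A. Zitt. Functional inequalities for Gaussian convolutions of compactly supported measures: explicit bounds and dimension dependence. *Bernoulli*, 2018.

[BK26] K. Balasubramanian, S. Kasiviswanathan. A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728.

[BKL26] P. Bizeul, B. Klartag, J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.

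[BP25] G. Brigati, F. Pedrotti. Heat flow, log-concavity, and Lipschitz transport maps. *Electron. Commun. Probab.*, 2025.

[CCN21] H.-B. Chen, S. Chewi, J. Niles-Weed. Dimension-free log-Sobolev inequalities for mixture distributions. *J. Funct. Anal.*, 2021.

[CEP26] S. Chewi, K. Eichinger, A.-A. Pooladian. Near-Lipschitz stability of the Kim–Milman flow map. arXiv:2606.23383.

[CPZ25] S. Chewi, A.-A. Pooladian, M. S. Zhang. Stability of the Kim–Milman flow map. arXiv:2511.01154.

[FMS24] M. Fathi, D. Mikulincer, Y. Shenfeld. Transportation onto log-Lipschitz perturbations. *Calc. Var. Partial Differential Equations*, 2024.

[GRP] *Gaussian-rate polynomial approximation for strongly log-concave measures.* arXiv:2612.44755.

[Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.

[KL25] B. Klartag, J. Lehec. Thin-shell bounds via parallel coupling. arXiv:2507.15495.

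[KM12] Y.-H. Kim, E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 2012.

[KP23] B. Klartag, E. Putterman. Spectral monotonicity under Gaussian convolution. *Ann. Fac. Sci. Toulouse Math.*, 2023.

[MS23] D. Mikulincer, Y. Shenfeld. On the Lipschitz properties of transportation along heat flows. *Geometric Aspects of Functional Analysis*, 2023.

[MS24] D. Mikulincer, Y. Shenfeld. The Brownian transport map. *Probab. Theory Related Fields*, 2024.

[Oka59] M. Okamoto. Some inequalities relating to the partial sum of binomial probabilities. *Ann. Inst. Statist. Math.*, 1959.

[SSK+21] Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

[Sté26] A. Stéphanovitch. Lipschitz regularity in flow matching and diffusion models: sharp sampling rates and functional inequalities. arXiv:2604.06065.

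[ZHC+25] H. Zhang, Z. Huang, S. Chen, J. Zhou, Z. Zhang, P. Wang, Q. Qu. Understanding generalization in diffusion distillation via probability flow distance. arXiv:2505.20123.

---

Appendix A reviews earlier work, and Appendix B contains the proofs and two examples.

## A Related Works

### A.1 Regularity and Stability of the Mapping

Lipschitz estimates for $\Phi_p$ begin with [KM12] and are extended in [MS23, FMS24, BP25, Sté26]. They integrate a pointwise Hessian bound along the flow. In the Ornstein–Uhlenbeck notation of [CEP26], this bound is $I+\nabla^2\log q_s\preceq\theta_sI$, and the Lipschitz constant is $\exp\int_0^\infty\theta_s\,\mathrm ds$. Our parameter corresponds to $K=\int_0^\infty(\theta_s-1)_+\,\mathrm ds$. It vanishes in the log-concave case $\theta_s\equiv1$, where that Lipschitz bound is infinite. The contraction of (2) between finite noise levels in this case appears in [KP23].

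The works [CPZ25, CEP26] bound the value of $\mathtt{PFD}$ by Fisher information, entropy or Wasserstein distance when one mapping is regular. Our results concern the fluctuations of its estimator.

### A.2 Averaged Estimates and Polynomial Methods

Averaged derivative bounds for log-concave targets were developed for the Brownian transport map in [MS24], with dimension-dependent losses. Klartag and Lehec [KL25] use Hilbert–Schmidt bounds for the derivative of the stochastic localization flow. These are the closest precedents we know for Lemma 4, which treats the deterministic flow and directions that depend on the noise.

The Appell tensors used below are classical. They are dual to the derivatives of tilt averages in the Song–Zhang criterion for the KLS conjecture [BKL26, Section 3]; see also [BK26]. We claim no novelty for the bound (5). Polynomial approximation through Gaussian smoothing is used for strongly log-concave measures in [GRP].

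## B Proofs for Section 2

In Sections B.1–B.3, $p$ satisfies Assumption 1 with $\sigma=1$. This loses no generality: dilating $p$ multiplies $\Phi_p$ and $\sigma$ by the same factor and leaves $K$ unchanged.

We use two standard facts [BGL14, Sections 4.3–4.4]. A Poincaré inequality passes to product measures with the same constant. A Poincaré inequality with constant $\sigma^2$ implies $\mathbb P(|f-\mathbb Ef|>s)\le Ce^{-cs/\sigma}$ for $1$-Lipschitz $f$. In particular, $p$ has all moments, and Assumption 1(ii) extends to polynomials by truncation.

### B.1 The Flow in Inverse Noise Level

Let $X\sim p$ and $G\sim\mathcal N$ be independent. For $u\ge0$, let $Y_u=G+uX$ have density $\rho_u$, and set
$$
m_u(y)=\mathbb E[X\mid Y_u=y],\qquad A_u(y)=\operatorname{Cov}(X\mid Y_u=y),\qquad B_u=u^2A_u .
$$
The conditional law is proportional to $e^{u\langle x,y\rangle-u^2|x|^2/2}p(\mathrm dx)$. The exponent is at most $|y|^2/2$, so $m_u(y)$ is smooth in $(u,y)$, including at $u=0$. Differentiation gives $\nabla m_u=uA_u$. With $u=1/t$, it also gives
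$$
t^2\nabla\log p_t(x)=m_u(ux)-x,\qquad t^2\nabla^2\log p_t(x)=B_u(ux)-I.
$$
Writing $\varepsilon_u=u^{-2}\ell(1/u)$, Assumption 1(i) becomes
$$
0\preceq B_u\preceq(1+\varepsilon_u)I,\qquad K_u:=\int_0^u\varepsilon_s\frac{\mathrm ds}{s}\le K. \tag{3}
$$

**Lemma 1.** *The equation $\partial_uF_u(z)=m_u(F_u(z))$, $F_0(z)=z$, has a unique solution for $u\ge0$. It is smooth in $(u,z)$, and $F_u(Z)\sim\rho_u$. The mapping $\Phi_p$ exists, and $\Phi_{p,t}:=tF_{1/t}$ converges to it pointwise and in $L^2(\mathcal N)$ as $t\to0$. In particular, $\Phi_p(Z)\sim p$.*

*Proof.* Smoothness gives local existence and uniqueness. By (3), $m_u$ is globally Lipschitz in $y$, uniformly on compact subsets of $\{u>0\}$, so solutions are global.

The identity $\partial_u\rho_u+\operatorname{div}(\rho_um_u)=0$ gives $\rho_u(F_u)\det\nabla F_u=\rho_0$. Since $F_u$ is injective and both densities have mass one, $F_u(Z)\sim\rho_u$.

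The curve $t\mapsto\Phi_{p,t}(z)$ solves (2). Moreover, $\partial_t\Phi_{p,t}(Z)$ has the law of $\mathbb E[G\mid Y_{1/t}]$, whose $L^2$ norm is at most $\sqrt d$. Hence $\Phi_{p,t}$ converges almost everywhere and in $L^2$.

By Assumption 1(i), the flows of (2) from time $1$ to times $t<1$ are $e^K$-Lipschitz. They converge on a dense set as $t\to0$, so they converge everywhere to a Lipschitz map.

Finally, starting (2) from $x_T=Tz$ means starting the rescaled equation from $(u,y)=(1/T,z)$. By continuous dependence on initial data, its value at $u=1$ tends to $F_1(z)$ as $T\to\infty$. This identifies the limit with $\Phi_p$. ∎

### B.2 Polynomial Estimates

We write $\|\cdot\|$ for the norm of $L^2(p\otimes\mathcal N)$, in the variables $(x,g)$. For a function $h$ on $\mathbb R^d$, put $\|h\|_u=\|h(Y_u)\|$. Thus $\|\cdot\|_0$ is the Gaussian $L^2$ norm.

Let $\mathbb E_X$ denote integration in $x$, and let $\Pi_k$ be the projection onto Hermite degree $k$ in $g$. These projections commute. Let $\mathcal P_n$ be the polynomials of degree at most $n$. All of these notions apply componentwise to vector fields. If $\phi$ has pure Hermite degree $k$ and $j\le k$, then $\nabla^j\phi$ has pure degree $k-j$ and
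$$
\|\nabla^j\phi\|_0^2=k(k-1)\cdots(k-j+1)\|\phi\|_0^2\le k^j\|\phi\|_0^2 .
$$

Put $\Lambda(\theta)=\log\mathbb Ee^{\langle\theta,X\rangle}$ and define the symmetric Appell tensors $a_j$ by
$$
e^{\langle\theta,x\rangle-\Lambda(\theta)}=\sum_{j\ge0}\langle a_j(x),\theta^{\otimes j}\rangle . \tag{4}
$$
Then $a_0=1$ and $\mathbb Ea_j(X)=0$ for $j\ge1$. For a symmetric $j$-tensor $S$, we have $\partial_i\langle S,a_j\rangle=\langle S(e_i,\cdot),a_{j-1}\rangle$. Induction using the Poincaré inequality gives
$$
\mathbb E\langle S,a_j(X)\rangle^2\le|S|^2 . \tag{5}
$$
Symmetrization extends (5) to all $j$-tensors.

For a polynomial $\phi$, define
$$
Q_j\phi(x,g)=\langle\nabla^j\phi(g),a_j(x)\rangle,\qquad W_u\phi=e^{-\Lambda(u\nabla)}\phi .
$$
A power series in $\nabla$ acts on a polynomial as a finite sum, and $W_u$ is a bijection of $\mathcal P_n$. By (5), $Q_j$ maps Hermite degree $k$ into the range of $\Pi_{k-j}$ with norm at most $k^{j/2}$. Also $\mathbb E_XQ_j=0$ for $j\ge1$. Substituting $\theta=u\nabla$ in (4) gives
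$$
(W_u\phi)(g+ux)=\sum_{j\ge0}u^jQ_j\phi(x,g). \tag{6}
$$
Call $(u,n)$ *admissible* if $0<u\sqrt{n+1}\le1/8$. In that case, summing a geometric series in (6) yields
$$
\tfrac67\|\phi\|_0\le\|W_u\phi\|_u\le\tfrac87\|\phi\|_0\qquad(\phi\in\mathcal P_n). \tag{7}
$$

For a vector field $\omega\in\mathcal P_n$, define the scalar function
$$
\xi_u(x,g)=\sum_{j\ge0}(j+1)u^j\langle\nabla^j\omega(g),a_{j+1}(x)\rangle .
$$
Differentiate (4) in $\theta_i$, substitute $\theta=u\nabla$, apply the result to $\omega_i$, and sum over $i$. This shows that
$$
\xi_u(x,g)=\langle x,(W_u\omega)(g+ux)\rangle-c_u(g+ux), \tag{8}
$$
where $c_u=\sum_i(\partial_i\Lambda)(u\nabla)W_u\omega_i$ is a polynomial. The function $\xi_u$ has degree at most $n$ in $g$, and $\mathbb E_X\xi_u=0$. For admissible $(u,n)$, (5) gives
$$
\|\xi_u\|\le\tfrac{64}{49}\|\omega\|_0,\qquad \|\partial_u\xi_u\|+\|\nabla_g\xi_u\|\le C\sqrt n\,\|\omega\|_0 . \tag{9}
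$$

**Lemma 2.** *Let $(u,n)$ be admissible and $\zeta\in L^2(p\otimes\mathcal N)$.*

*(a) Every vector field $b\in\mathcal P_n$ satisfies $\|A_u^{1/2}b\|_u\le2\|b\|_u$.*

*(b) If $\mathbb E_X\zeta=0$, then $\|\mathbb E[\zeta\mid Y_u]\|^2\le u^2\sum_j(j+1)\|\Pi_j\zeta\|^2$.*

*(c) If $\zeta$ has degree at most $k\le n$ in $g$, then the $L^2(\rho_u)$ distance from $\mathbb E[\zeta\mid Y_u=\cdot\,]$ to $\mathcal P_n$ is at most $2^{k-n}\|\zeta\|$.*

*Proof.* (a) Write $b=W_u\omega$. By (8), $\operatorname{Var}(\xi_u\mid Y_u)=\langle A_ub,b\rangle(Y_u)$. Hence (9) and (7) give
$$
\|A_u^{1/2}b\|_u\le\|\xi_u\|\le\tfrac{64}{49}\cdot\tfrac76\|b\|_u\le2\|b\|_u.
$$

For (b) and (c), it suffices to treat scalar functions. Given $h\in L^2(\rho_u)$, write $\tilde h(x,g)=h(g+ux)$. We claim that
$$
\|(1-\mathbb E_X)\Pi_j\tilde h\|\le u\sqrt{j+1}\,\|\Pi_{j+1}\tilde h\| . \tag{10}
$$
For bounded $h$, set $h_j(x)=(\nabla^j(h*\rho_0))(ux)$. The Hermite expansion gives
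$$
\|\Pi_j\tilde h\|^2=\frac{\mathbb E|h_j(X)|^2}{j!},\qquad \|(1-\mathbb E_X)\Pi_j\tilde h\|^2=\frac{\mathbb E|h_j(X)-\mathbb Eh_j(X)|^2}{j!}.
$$
Since $\nabla h_j=uh_{j+1}$, the Poincaré inequality proves (10). The general case follows by density.

(b) Since $\mathbb E_X\zeta=0$, we have $\langle\zeta,\tilde h\rangle=\sum_j\langle\Pi_j\zeta,(1-\mathbb E_X)\Pi_j\tilde h\rangle$. Apply (10) and Cauchy–Schwarz, and take the supremum over $\|h\|_u=1$.

(c) Let $h$ be orthogonal to $\mathcal P_n$ in $L^2(\rho_u)$, with $\|h\|_u=1$. Put $\alpha_j=\|\Pi_j\tilde h\|$. For $j\le n$, let $\phi=\mathbb E_X\Pi_j\tilde h$, a polynomial of pure Hermite degree $j$. Orthogonality to $W_u\phi$ and (6) give
$$
0=\|\phi\|_0^2+\sum_{i=1}^ju^i\langle\Pi_{j-i}\tilde h,Q_i\phi\rangle .
$$
Therefore $\|\phi\|_0\le\sum_{i=1}^j8^{-i}\alpha_{j-i}$. Together with (10), this yields
$$
\alpha_j\le\tfrac18\alpha_{j+1}+\sum_{i=1}^j8^{-i}\alpha_{j-i}\qquad(j\le n).
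$$
Let $\alpha_*=\max_{j\le n+1}2^{n+1-j}\alpha_j$. For $j\le n$, the last inequality gives $2^{n+1-j}\alpha_j\le(\frac14+\frac1{15})\alpha_*$. It follows that $\alpha_*=\alpha_{n+1}\le1$. Consequently,
$$
|\langle\zeta,\tilde h\rangle|\le\|\zeta\|\sum_{j\le k}2^{j-n-1}\le2^{k-n}\|\zeta\|.
$$
The supremum of the left side over such $h$ is the required distance. ∎

Part (a) controls $A_u^{1/2}$. After averaging in $u$, we can also control $A_u$.

**Lemma 3.** *If $(U,n)$ is admissible and $\omega\in\mathcal P_n$ is a vector field, then*
$$
\int_0^U\|A_uW_u\omega\|_u\,\mathrm du\le C(n+1)U\|\omega\|_0 .
$$

*Proof.* Assume $\|\omega\|_0=1$. Set
$$
b_u=W_u\omega,\qquad f_u(y)=\mathbb E[\xi_u\mid Y_u=y],\qquad s_u(y)=\mathbb E[\nabla_g\xi_u\mid Y_u=y].
$$
Lemma 2(b) and (9) give
$$
\|f_u\|_u\le Cu\sqrt{n+1},\qquad \|s_u\|_u\le Cu(n+1). \tag{11}
$$
By (8), $f_u=\langle m_u,b_u\rangle-c_u$. Hence
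$$
\nabla f_u=uA_ub_u+s_u,\qquad \xi_u-f_u(Y_u)=\langle X-m_u(Y_u),b_u(Y_u)\rangle .
$$

We differentiate the identity $\|f_u\|_u^2=\mathbb E[2\xi_uf_u(Y_u)-f_u(Y_u)^2]$ for $u>0$. To justify this, note that Jensen's inequality gives
$$
\mathbb E[e^{|G|^2/2}\mid Y_u=y]=\big(\mathbb Ee^{-|y-uX|^2/2}\big)^{-1}\le e^{\mathbb E|y-uX|^2/2}.
$$
All conditional moments of $X$ therefore grow at most polynomially in $y$, locally uniformly in $u>0$. The same is true of $f_u$ and its first derivatives in $(u,y)$, so dominated convergence applies. We obtain
$$
\begin{aligned}
\frac12\frac{\mathrm d}{\mathrm du}\|f_u\|_u^2
&=\mathbb E[(\partial_u\xi_u)f_u]+\mathbb E\big[(\xi_u-f_u)(\partial_uf_u+\langle X,\nabla f_u\rangle)\big]\\
&=\mathbb E[(\partial_u\xi_u)f_u]+u\|A_ub_u\|_u^2+\mathbb E\langle A_ub_u,s_u\rangle,
\end{aligned}
$$
where functions of $y$ are evaluated at $Y_u$. By (9), (11) and Young's inequality,
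$$
u\|A_ub_u\|_u^2\le\frac{\mathrm d}{\mathrm du}\|f_u\|_u^2+Cu(n+1)^2 .
$$
Integrating and using (11) again, we get $\int_0^{U'}u\|A_ub_u\|_u^2\,\mathrm du\le C(n+1)^2U'^2$ for all $U'\le U$. Cauchy–Schwarz then gives $\int_{U'/2}^{U'}\|A_ub_u\|_u\,\mathrm du\le C(n+1)U'$. Sum over $U'=2^{-i}U$, $i\ge0$. ∎

### B.3 The Jacobian Estimate

For a polynomial vector field $w$ with Hermite components $w_k$, put
$$
\|w\|_{H^1}^2=\|w\|_0^2+\|\nabla w\|_0^2=\sum_k(k+1)\|w_k\|_0^2 .
$$

**Lemma 4.** *For every polynomial vector field $w$ and every $0<t\le16$,*
$$
\|(\nabla\Phi_{p,t})\,w\|_0\le Ce^K\|w\|_{H^1}.
$$

*Proof.* Assume $\|w\|_{H^1}=1$. We compare $(\nabla F_u)w$ with a polynomial field whose degree decreases as $u$ grows.

**Step 1: The comparison field.** Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/32]$ and $0$ on $[1/16,\infty)$. Set
$$
\omega_u=\sum_k\chi(u\sqrt{k+1})\,w_k,\qquad b_u=W_u\omega_u,\qquad r_u=\partial_ub_u+(\nabla b_u)m_u .
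$$
Then $b_0=w$, and $b_u=r_u=0$ for $u\ge u_*:=1/16$.

For $0<u\le u_*$, define $k_u+1=\lfloor(16u)^{-2}\rfloor$ and $n_u+1=4(k_u+1)$. Both $\omega_u$ and $\partial_u\omega_u$ lie in $\mathcal P_{k_u}$. The pair $(u,n_u)$ is admissible, and $2^{k_u-n_u}=8^{-(k_u+1)}\le Cu$.

Let $\zeta_u(x,g)=\partial_u[b_u(g+ux)]$. By the chain rule and (6),
$$
r_u(Y_u)=\mathbb E[\zeta_u\mid Y_u],\qquad
\zeta_u=\sum_{j\ge1}ju^{j-1}Q_j\omega_u+(W_u\partial_u\omega_u)(g+ux). \tag{12}
$$
In particular, $r_0=\mathbb E_XQ_1w=0$. We have $\|Q_j\omega_u\|\le(k_u+1)^{(j-1)/2}$ for $j\ge1$, and $\|\partial_u\omega_u\|_0\le C$. With (7), this gives
$$
\|\zeta_u\|\le C . \tag{13}
$$

**Step 2: An energy estimate along each trajectory.** Fix $z$, and evaluate $A_u,B_u,b_u,r_u$ at $F_u(z)$. The difference $\Delta_u=\nabla F_u(z)w(z)-b_u$ satisfies
$$
\partial_u\Delta_u=uA_u(\Delta_u+b_u)-r_u .
$$
Both $\Delta_u$ and its derivative vanish at $u=0$. Thus $v_u=e^{-K_u}\Delta_u/u$ tends to $0$ as $u\to0$.

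Put $H_u=(1+\varepsilon_u)I-B_u$. By (3), $0\preceq H_u\preceq(1+\varepsilon_u)I$. For almost every $u$,
$$
\partial_uv_u=-\frac{H_uv_u}{u}+e^{-K_u}\Big(A_ub_u-\frac{r_u}{u}\Big).
$$
Decompose $r_u=(H_ur_u+B_ur_u)/(1+\varepsilon_u)$. The first part is absorbed by the dissipative term, because
$$
\frac{|\langle H_ur_u,v_u\rangle|}{1+\varepsilon_u}\le\langle H_uv_u,v_u\rangle+\frac14|r_u|^2 .
$$
It follows that
$$
\frac12\partial_u|v_u|^2\le\frac{|r_u|^2}{4u}+|v_u|\Big(\frac{|B_ur_u|}{u(1+\varepsilon_u)}+e^{-K_u}|A_ub_u|\Big).
$$
The right side vanishes for $u\ge u_*$. Integrating and solving the resulting quadratic inequality for $\sup_u|v_u|$ gives
$$
\sup_u|v_u|\le\Big(\int_0^{u_*}|r_u|^2\frac{\mathrm du}u\Big)^{1/2}+2\int_0^{u_*}\Big(\frac{|B_ur_u|}{u(1+\varepsilon_u)}+e^{-K_u}|A_ub_u|\Big)\mathrm du .
$$
For $u\ge u_*$, we have $v_u=e^{-K_u}(\nabla\Phi_{p,1/u})w$. Minkowski's inequality and $F_u(Z)\sim\rho_u$ now give
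$$
\|(\nabla\Phi_{p,t})w\|_0\le e^K\big(I_1^{1/2}+2I_2+2I_3\big), \tag{14}
$$
where
$$
I_1=\int_0^{u_*}\|r_u\|_u^2\frac{\mathrm du}u,\qquad
I_2=\int_0^{u_*}\frac{\|B_ur_u\|_u}{u(1+\varepsilon_u)}\,\mathrm du,\qquad
I_3=\int_0^{u_*}e^{-K_u}\|A_ub_u\|_u\,\mathrm du .
$$

**Step 3: Bounding $I_1$.** For $j\ge1$, Lemma 2(b) gives
$$
\|\mathbb E[Q_j\omega_u\mid Y_u]\|^2\le u^2\sum_{j\le k\le k_u}(k-j+1)k^j\|w_k\|_0^2\le u^2(k_u+1)^{j-1}\sum_{k\le k_u}k^2\|w_k\|_0^2 .
$$
Insert this in (12), sum over $j$, and use (7) for the last term. We find
$$
\|r_u\|_u^2\le C\sum_k\Big[u^2k^2\,\mathbf 1_{\{u\sqrt{k+1}\le1/16\}}+(k+1)\,\chi'(u\sqrt{k+1})^2\Big]\|w_k\|_0^2 .
$$
The integral of the bracket against $\mathrm du/u$ is at most $C(k+1)$. Hence $I_1\le C$.

**Step 4: Bounding $I_2$.** Let $\bar r_u$ be the orthogonal projection of $r_u$ onto $\mathcal P_{n_u}$ in $L^2(\rho_u)$. The function $\zeta_u$ has degree at most $k_u$ in $g$. Lemma 2(c) and (13) therefore give $\|r_u-\bar r_u\|_u\le Cu$, and also $\|\bar r_u\|_u\le C$. By (3) and Lemma 2(a),
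$$
\frac{\|B_ur_u\|_u}{1+\varepsilon_u}\le u\|A_u^{1/2}\bar r_u\|_u+\|r_u-\bar r_u\|_u\le Cu .
$$
Hence $I_2\le C$.

**Step 5: Bounding $I_3$.** For $i\ge0$, let $w^{(i)}=\sum_{2^i\le k+1<2^{i+1}}w_k$, so that $\|w^{(i)}\|_0\le2^{-i/2}$. Let $b_u^{(i)}$ be the corresponding part of $b_u$, and put $U_i=2^{-i-6}$.

For $u\le U_i$, the cutoff equals one on this block, so $b_u^{(i)}=W_uw^{(i)}$. Lemma 3 with $n+1=2^{i+1}$ gives
$$
\int_0^{U_i}\|A_ub_u^{(i)}\|_u\,\mathrm du\le C\|w^{(i)}\|_0 .
$$
For $U_i\le u\le u_*$, we use (3), Lemma 2(a) and (7), with the admissible pair $(u,k_u)$, to get
$$
\|A_ub_u^{(i)}\|_u\le\frac{\sqrt{1+\varepsilon_u}}u\,\|A_u^{1/2}b_u^{(i)}\|_u\le C\,\frac{1+\varepsilon_u}u\,\|w^{(i)}\|_0 .
$$
Since $\partial_uK_u=\varepsilon_u/u$ almost everywhere,
$$
\int_{U_i}^{u_*}e^{-K_u}\frac{1+\varepsilon_u}u\,\mathrm du\le\log\frac{u_*}{U_i}+1\le i+3 .
$$
Thus $I_3\le C\sum_i(i+3)2^{-i/2}\le C$. The lemma follows from (14). ∎

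### B.4 Proofs of the Main Results

**Proof of Theorem 1.** By scaling, assume $\sigma=1$. Let $h=\sum_{k\ge1}h_k$ be a polynomial with Gaussian mean zero, written in Hermite components. Set $w=\sum_{k\ge1}\nabla h_k/k$. Then
$$
\langle z,w(z)\rangle-\operatorname{div}w(z)=h(z),\qquad \|w\|_{H^1}=\|h\|_0 .
$$
For $0<t\le16$, write $\Gamma_t=(\Phi_{p,t},\Phi_{q,t})$. Gaussian integration by parts gives
$$
\mathbb E[f(\Gamma_t)h]=\mathbb E\langle\nabla f(\Gamma_t),(\nabla\Gamma_t)w\rangle ,
$$
with all functions evaluated at $Z$. This is justified by smooth cutoffs, since $f(\Gamma_t)\in C^1\cap L^2(\mathcal N)$ and the integrand on the right is integrable by Lemma 4.

Applying Lemma 4 to both $p$ and $q$ with this same field $w$, we obtain
$$
\mathbb E[f(\Gamma_t)h]\le Ce^K\|\nabla f(\Gamma_t)\|_0\,\|h\|_0 .
$$
Such polynomials $h$ are dense among the mean-zero functions in $L^2(\mathcal N)$. Hence $\operatorname{Var}f(\Gamma_t)\le Ce^{2K}\mathbb E|\nabla f(\Gamma_t)|^2$. Let $t\to0$, using Lemma 1 and the fact that $\nabla f$ is bounded and continuous. ∎

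**Proof of Theorem 2.** Write $P=\mathtt{PFD}(p,q)$ and $\hat P=\widehat{\mathtt{PFD}}(p,q)$. As a function of the $M$ output pairs, $\hat P$ is $\lambda\sqrt{2/M}$-Lipschitz on $\mathbb R^{2dM}$. It is a uniform limit of smooth functions with the same Lipschitz constant. Theorem 1 and the two standard facts above therefore give
$$
\operatorname{Var}\hat P\le\frac{C\tau^2}M,\qquad \mathbb P\big(|\hat P-\mathbb E\hat P|>s\big)\le Ce^{-cs\sqrt M/\tau}.
$$
Since $\mathbb E\hat P^2=P^2$, we have $0\le\mathbb E\hat P\le P$, and so
$$
(P-\mathbb E\hat P)^2\le P^2-(\mathbb E\hat P)^2=\operatorname{Var}\hat P .
$$
This proves (a). Under the condition in (b), the bias is at most $\gamma/2$, and the tail bound with $s=\gamma/2$ proves (b).

For (c), part (a) and Markov's inequality show that each copy fails with probability at most $1/4$. By Hoeffding's inequality, at least half of $k$ copies fail with probability at most $e^{-k/8}$. ∎

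**Proof of Theorem 3.** By scaling, assume $\sigma=2$. It suffices to treat $d=1$: taking a product with a standard Gaussian adds identical coordinates to the two mappings. In one dimension, $\Phi_p$ is nondecreasing, so it is the quantile map.

For $a>0$, define
$$
p(x)\propto e^{-x}\mathbf 1_{[0,a+\log2]}(x),\qquad q(x)\propto e^{-x-(x-a)_+}\mathbf 1_{[0,\infty)}(x).
$$
Both are log-concave, with normalizing constant $1-e^{-a}/2$. They agree on $[0,a]$ and put mass $\delta=1/(2e^a-1)$ beyond $a$. Their hazard rates are at least one, so they are $1$-Lipschitz images of the standard exponential distribution. That distribution has Poincaré constant $4$ [BGL14, Section 4.4], so Assumption 1 holds.

The two outputs agree except on an event of probability $\delta$. On that event, write the Gaussian upper tail probability at $Z$ as $\delta e^{-S}$. Conditionally, $S$ is standard exponential, and
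$$
\Phi_p(Z)=a+\log\frac2{1+e^{-S}},\qquad\Phi_q(Z)=a+\frac S2,\qquad \Phi_q(Z)-\Phi_p(Z)=\log\cosh\frac S2 .
$$
Thus $\mathtt{PFD}(p,q)=c_0\sqrt\delta$ for a universal $c_0>0$. Choose $a$ so that $\mathtt{PFD}(p,q)=3\gamma$. If $c$ is small enough, then $\delta=9\gamma^2/c_0^2\le1/2$.

(a) If $M\delta\le1$, the estimate is zero with probability $(1-\delta)^M\ge e^{-2}>1/8$.

If $M\delta>1$, some sample falls in the exceptional event with probability at least $1/2$. For the first such sample, the output difference is at least $S/2-\log2$. This exceeds $4\gamma\sqrt M$ with conditional probability $\frac14e^{-8\gamma\sqrt M}$, and then the estimate exceeds $4\gamma$.

In both cases, $\eta\ge\frac18e^{-8\gamma\sqrt M}$. This proves (a).

(b) Use the same noise samples and auxiliary randomness for the pairs $(p,p)$ and $(p,q)$. The observations coincide with probability $(1-\delta)^M\ge e^{-2\delta M}$. On this event the estimator fails for at least one pair, because the true values are $0$ and $3\gamma$. Hence $2\eta\ge e^{-2\delta M}$, which proves (b). ∎

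**Proof of Proposition 1.** We use the square-root form of the Chernoff bound, as in [Oka59]. The quantity $\widehat{\mathtt{PFD}}^2/\kappa^2$ is an average of independent $[0,1]$-valued variables with mean $b=\mathtt{PFD}^2/\kappa^2$. By [Hoe63, Theorem 1], the probability that it deviates from $b$ as far as a level $a\in[0,1]$, on either given side, is at most $e^{-M\operatorname{kl}(a\|b)}$. Here $\operatorname{kl}$ is the Bernoulli relative entropy.

Comparison with the Hellinger distance gives $\operatorname{kl}(a\|b)\ge(\sqrt a-\sqrt b)^2$. Take $\sqrt a=\sqrt b\pm\gamma/\kappa$, omitting values outside $[0,1]$. The failure probability is then at most $2e^{-M\gamma^2/\kappa^2}$. ∎

### B.5 Examples

**Example 1.** *Let $p(x)\propto(1+x^2)^{-2}$ on $\mathbb R$, let $X\sim p$, and let $q$ be the law of $2X$. At every noise level, the two scores are $8$-Lipschitz and differ by at most $3$. Nevertheless, with the identity descriptor, no finite $\kappa$ makes (1) a valid guarantee for all $\gamma$ and $\eta$.*

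*Proof.* The potential $V=2\log(1+x^2)$ satisfies $|V'|\le2$ and $|V''|\le4$. Conditionally on $X+tG=x$,
$$
(\log p_t)'(x)=-\mathbb E[V'(X)\mid x],\qquad(\log p_t)''(x)=-\mathbb E[V''(X)\mid x]+\operatorname{Var}(V'(X)\mid x).
$$
These formulas and their rescaled versions for $q$ give the score bounds.

At finite $T$, the mapping is the increasing transport from $p_T$ to $p$, evaluated at $Tz$. As $T\to\infty$, it converges to the increasing transport from $\mathcal N$ to $p$. Thus $\Phi_q=2\Phi_p$ and $\mathtt{PFD}^2=\mathbb EX^2=1$. Consequently,
$$
\mathbb P\big(|\widehat{\mathtt{PFD}}-\mathtt{PFD}|>1\big)\ge\mathbb P(|X|>2\sqrt M)\ge cM^{-3/2}.
$$
Guarantee (1) would bound this probability by $2e^{-2M/\kappa^4}$, which is impossible for large $M$. ∎

**Example 2.** *Let $\mu=e^{-V}$ be a density with $V\in C^2$, $0\preceq\nabla^2V\preceq\beta I$, and Poincaré constant $\sigma_\mu^2$. Let $\nu$ be any distribution supported in a ball of radius $R$. Then $p=\mu*\nu$ satisfies Assumption 1 with $K=\beta R^2/2$ and $\sigma^2=e^{4\beta R^2}\sigma_\mu^2$.*

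*Proof.* By the Cramér–Rao inequality, the conditional covariance of a sample from $\mu$, given its noisy version at level $t$, is at least $(\beta+t^{-2})^{-1}I$. Together with log-concavity, this gives
$$
-\frac\beta{1+\beta t^2}I\preceq\nabla^2\log\mu_t\preceq0 .
$$
Averaging over $a$ with weights proportional to $\mu_t(x-a)\nu(\mathrm da)$, we have
$$
\nabla^2\log p_t(x)=\mathbb E_a\nabla^2\log\mu_t(x-a)+\operatorname{Cov}_a\big(\nabla\log\mu_t(x-a)\big)\preceq\frac{\beta^2R^2}{(1+\beta t^2)^2}I .
$$
Integrating against $t\,\mathrm dt$ gives $K=\beta R^2/2$.

For the Poincaré inequality, we follow the mixture argument of [BGMZ18, CCN21]. Let $\mu^a=\mu(\cdot-a)$. The bound $V(x+h)+V(x-h)-2V(x)\le\beta|h|^2$ implies $\int(\mu^a)^2/\mu^b\le e^{\beta|a-b|^2}$. By Cauchy–Schwarz, for $a,b$ in the support of $\nu$,
$$
(\mathbb E_{\mu^a}f-\mathbb E_{\mu^b}f)^2\le(e^{4\beta R^2}-1)\operatorname{Var}_{\mu^b}f .
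$$
The law of total variance now yields
$$
\operatorname{Var}_pf\le e^{4\beta R^2}\int\operatorname{Var}_{\mu^a}f\,\nu(\mathrm da)\le e^{4\beta R^2}\sigma_\mu^2\,\mathbb E_p|\nabla f|^2. \qquad ∎
$$
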